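\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\Reals{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\cB{\mathcal{B}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Dimension-Free Error Bounds for Derivative-Free Models\\ via Random Interpolation Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Menickelly's basis sketching method rests on an error bound for interpolation in a $p$-dimensional subspace. Its constants have order $\Lambda\sqrt p\,(L_g+L_{mg})$, where $\Lambda$ measures the geometry of the points, $L_g$ is the Lipschitz constant of the gradient, and $L_{mg}$ bounds the model Hessian. We remove $\Lambda$, $\sqrt p$ and $L_{mg}$ by drawing $N$ points independently from the boundary of the trust region. For $(1+\varepsilon)p\le N\le(1-\varepsilon)p^2/2$, a minimal norm quadratic interpolant is fully linear with constants $O_\varepsilon(L_g)$ and has a Hessian of spectral norm $O_\varepsilon(L_g)$, except with probability exponentially small in $p$. With $(1+\varepsilon)p^2/2$ points, least squares gives fully quadratic models with dimension-free constants. In contrast, the worst-case constants of every fixed well-separated set grow polynomially with $p$.
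\end{abstract}

\section{Introduction}
In derivative-free optimization (DFO), one seeks to solve
\begin{equation}
\min_{x\in\Reals^n}f(x)
\end{equation}
using only values of $f$. Model-based trust-region methods do so by fitting a quadratic to values sampled near the current iterate. Their analysis requires the model to be \emph{fully linear}: on a ball of radius $\Delta$, the errors in its values and gradients must be at most $\kappa_{ef}\Delta^2$ and $\kappa_{eg}\Delta$ \cite{CSV}. These two constants, together with the norm of the model Hessian, enter the complexity bounds polynomially.

Menickelly \cite{M} proposed \emph{basis sketching}, which refreshes the model only in a random subspace of dimension $p\le n$. The underlying error bound is \cite[Theorem 1]{M}. Suppose a model interpolates $f$ at the center and at $p$ points of the subspace within distance $\Delta$, and suppose the matrix of displacements has an inverse of norm at most $\Lambda/\Delta$. Then the model is fully linear on the subspace with
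\begin{equation}\label{eq:old}
\kappa_{ef}=\frac{4+5\Lambda\sqrt p}{2}(L_g+L_{mg}),\qquad
\kappa_{eg}=\frac{5\Lambda\sqrt p}{2}(L_g+L_{mg}),
\end{equation}
where $L_g$ and $L_{mg}$ are Lipschitz constants of the gradients of $f$ and of the model. The probabilistic guarantees \cite[Theorems 2 and 7]{M} inherit these constants.

In this paper we randomize the points within the subspace, and we replace \eqref{eq:old} by a multiple of $L_g$ that does not depend on the dimension.

\subsection{Related Work}
Classical bounds for interpolation, regression and minimal norm models are collected in \cite{CSV}, and their dependence on the dimension is tracked in \cite{SS}. The sharpest general bound known to us is due to Chaudhry and Scheinberg \cite[Theorem 4.3]{CS}. For linear interpolation on a set in $\Reals^p$ whose Lagrange polynomials are bounded by $\Lambda$, it gives a gradient error of at most $\sqrt p\,L_g\Delta\sqrt{p(\Lambda^2-1)+2}$. Their complexity analysis takes a bound on the model Hessians as an assumption; see \cite{CSS} for further developments. Random subspace methods \cite{CR,CR2,CS} limit the effect of such constants by keeping $p$ small. Bandeira, Scheinberg and Vicente \cite{BSV1,BSV2} showed that random sample sets give accurate models with high probability, but with constants that depend on the dimension.

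In the study of smoothing estimators, it is known that sampling on a sphere gives the average gradient over the ball \cite{FKM}, and that concentration on the sphere saves a factor of the dimension in the variance \cite{Shamir}. Our gradient bounds use both observations.

Our Hessian bound is closest to work on fitting an ellipsoid to random points \cite{BMMP,HKPX,TW}. Those papers bound the spectral norm of a quadratic form that interpolates up to $cp^2$ random data, for a small constant $c$. Their data are independent of the sample directions, whereas ours are the values of an arbitrary smooth function at those directions. The theory of kernel interpolation in high dimension, for instance \cite{GMMM}, allows such data but controls mean-square errors.

Finally, we need singular value estimates of a familiar kind (compare \cite{KNH,Yaskov}). We prove the versions we use by the barrier method of \cite{BSS,SV}.

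\subsection{Motivation}
Practical solvers often use more points than a linear model requires and fewer than would determine a quadratic. They settle the remaining freedom by minimizing a Frobenius norm \cite{Powell,Wild}, as does \cite{M}. For such models, $L_{mg}$ in \eqref{eq:old} is an output of the fit, so \eqref{eq:old} is not an a priori bound.

With exact function values, the $\sqrt p$ in the gradient error at the center can be offset by sampling at radius $\Delta/\sqrt p$, as noted in \cite{CS}. This does nothing for the Hessian, since the worst-case ratio $L_{mg}/L_g$ is invariant under scaling. We will see that this ratio can be of order $p$.

\subsection{Contributions and Organization}
Section~\ref{sec:models} defines the models and states our main result, Theorem~\ref{thm:main}. It then derives a fully quadratic counterpart and shows that no fixed well-separated set admits such bounds. Section~\ref{sec:est} improves the bias bound for the estimator of \cite{M}. Section~\ref{sec:practical} treats the reuse of old points. The proof of the main theorem occupies Appendix~\ref{sec:proof}.

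\section{Interpolation Models on Random Sets}\label{sec:models}
Fix a center $x\in\Reals^n$, a radius $\Delta>0$ and a matrix $S\in\Reals^{p\times n}$ with orthonormal rows. Write $f_S(s)=f(x+S^\top s)$. The case $p=n$ is included. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

\begin{assumption}\label{ass}
The gradient of $f$ is $L_g$-Lipschitz on the closed ball $\cB(x;\Delta)$, where $L_g>0$.
\end{assumption}

\begin{definition}
A model $m:\Reals^p\to\Reals$ is $(S,\kappa_{ef},\kappa_{eg})$-fully linear if, for all $\|s\|\le\Delta$,
$$|m(s)-f_S(s)|\le\kappa_{ef}\Delta^2\quad\text{and}\quad\|\nabla m(s)-\nabla f_S(s)\|\le\kappa_{eg}\Delta.$$
\end{definition}
Gradients are compared within the subspace, as they are in the proof of \cite[Theorem 1]{M}.

\subsection{Underdetermined and Overdetermined Systems}
Let $X=(u_1,\dots,u_N)$ be unit vectors in $\Reals^p$. We consider models
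$$m(s)=f(x)+g^\top s+\tfrac12s^\top Hs,$$
with $g$ and the symmetric matrix $H$ chosen by one of three rules:
\begin{itemize}
\item[(T)] minimize $\|H-\frac{\tr H}{p}I\|_F$ subject to $m(\Delta u_i)=f_S(\Delta u_i)$ for all $i$;
\item[(M)] minimize $\|H\|_F$ subject to the same conditions;
\item[(R)] minimize $\sum_i(m(\Delta u_i)-f_S(\Delta u_i))^2$.
\end{itemize}
Rule (M) is the minimal norm Hessian rule of \cite{Wild}. The subproblem in \cite{M} reduces to it when all points lie in the subspace. Rule (T) differs only in that $\|s\|^2$, like the linear terms, is not penalized.

All three rules are linear in the data and reproduce affine functions. We may therefore fit
\begin{equation}\label{eq:F}
F(y)=\frac{f_S(\Delta y)-f(x)-\Delta\langle S\nabla f(x),y\rangle}{L_g\Delta^2},\qquad\|y\|\le1.
\end{equation}
Both $F$ and $\nabla F$ vanish at $0$ and are $1$-Lipschitz, and $|F|\le1/2$. Write the model of $F$ as $\langle\phi(y),\theta\rangle$, where
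$$\phi(y)=\Big(\frac{\|y\|^2}{\sqrt N},\ \sqrt{\frac pN}\,y,\ yy^\top-\frac{\|y\|^2}{p}I\Big),\qquad\theta=(\theta_0,\theta_1,A).$$
The last component ranges over traceless symmetric matrices, with the Frobenius inner product. Then
\begin{equation}\label{eq:back}
g-S\nabla f(x)=L_g\Delta\sqrt{p/N}\,\theta_1,\qquad H=2L_g\big(\theta_0I/\sqrt N+A\big).
\end{equation}
Let $\Phi$ be the Vandermonde matrix with rows $\phi(u_i)$, and let $F(X)=(F(u_i))_i$. The optimality conditions read
\begin{equation}\label{eq:kkt}
M_X\begin{bmatrix}\lambda\\ \theta\end{bmatrix}=\begin{bmatrix}F(X)\\0\end{bmatrix},\qquad
M_X=\begin{bmatrix}\tau I_N&\Phi\\ \Phi^\top&-\Pi\end{bmatrix},
\end{equation}
where $(\tau,\Pi)$ equals $(0,\diag(0,0,I))$ for (T), $(0,\diag(p/N,0,I))$ for (M), and $(1,0)$ for (R). If $M_X$ is invertible, the model exists and is unique.

\subsection{Dimension-Free Bounds}
We can now state the main result.

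\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there are $C,c>0$, depending only on $\varepsilon$, with the following property. Let Assumption~\ref{ass} hold, and let $u_1,\dots,u_N$ be independent and uniform on the unit sphere of $\Reals^p$. Consider any row of the table
$$
\begin{array}{ccc}
\text{rule}&\text{number of points}&\mu\\ \hline
\mathrm{(T)}&(1+\varepsilon)p\le N\le(1-\varepsilon)p^2/2&1\\
\mathrm{(M)}&(1+\varepsilon)p\le N\le(1-\varepsilon)p^2/2&1+p^{3/2}/N\\
\mathrm{(R)}&(1+\varepsilon)p^2/2\le N\le p^2/\varepsilon&1
\end{array}
$$
With probability at least $1-Ce^{-cp}$, the model exists, is unique, and satisfies
\begin{equation}\label{eq:main}
\|g-S\nabla f(x)\|\le C\mu L_g\Delta\quad\text{and}\quad\|H\|\le C\mu L_g.
\end{equation}
In particular, it is $(S,\kappa_{ef},\kappa_{eg})$-fully linear with $\kappa_{ef}=\kappa_{eg}=(2C\mu+1)L_g$.
\end{theorem}

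The proof is in Appendix~\ref{sec:proof}. Most of it concerns the Hessian. A bound on $\|M_X^{-1}\|$ and concentration on the sphere give the gradient estimate, but for the Hessian they give only $\|A\|_F=O(\sqrt{N/p})$. This is of order $\sqrt p$ when $N$ is of order $p^2$.

\begin{corollary}\label{cor:quad}
Suppose $\nabla^2f$ is $L_H$-Lipschitz on $\cB(x;\Delta)$ in the spectral norm. In case (R) of Theorem~\ref{thm:main}, with probability at least $1-Ce^{-cp}$,
$$\|\nabla^jm(s)-\nabla^jf_S(s)\|\le(2C+1)L_H\Delta^{3-j}\qquad\text{for }j=0,1,2\text{ and all }\|s\|\le\Delta.$$
\end{corollary}
\begin{proof}
Rule (R) reproduces quadratics, so we may subtract from $f$ its second-order Taylor polynomial at $x$. The remainder has a Hessian of norm at most $L_H\Delta$ on the ball. Apply Theorem~\ref{thm:main} with $L_g=L_H\Delta$.
\end{proof}

\subsection{Fixed Interpolation Sets}
In Theorem~\ref{thm:main}, the function is fixed before the points are drawn. The next result shows that this order matters.

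\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $u_1,\dots,u_N$ be unit vectors at mutual distances at least $1$. Suppose that the chosen rule has a unique solution for all data, and put $r=\min\{N,p(p+3)/2\}$. Then each of the inequalities
$$\|g-S\nabla f(x)\|\ge c\sqrt p\,L_g\Delta,\qquad\|H\|\ge c\,\frac{r-p}{p}\,L_g$$
holds for some $f$ that satisfies Assumption~\ref{ass}, vanishes near $x$, and has an $(L_g/\Delta)$-Lipschitz Hessian.
\end{theorem}
\begin{proof}
Choose a smooth $\chi$, independent of $p$, such that $\chi(0)>0$, $\chi=0$ on $[1/5,\infty)$, and $y\mapsto\chi(\|y\|^2)$ has second and third derivatives of norm at most $1$. For signs $\xi_i$, set $F(y)=\sum_i\xi_i\chi(\|y-u_i\|^2)$ and $f(x+z)=L_g\Delta^2F(Sz/\Delta)$. The summands have disjoint supports, so $f$ has the required properties and $F(u_i)=\chi(0)\xi_i$.

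Let $b_i^\top y+y^\top B_iy$ be the model fitted to the $i$th unit data vector. Linear functions are reproduced, so $\sum_ib_iu_i^\top=I$ and $\sum_ib_i^\top u_i=p$. The map from data to fitted values is a projection of rank $r$, so its trace $\sum_i(b_i^\top u_i+u_i^\top B_iu_i)$ equals $r$. Hence
$$\sum_i\|b_i\|\ge p,\qquad\sum_i\|B_i\|_F\ge r-p.$$
A uniform unit vector $v$ satisfies $\E(b^\top v)^2=\|b\|^2/p$ and $\E(v^\top Bv)^2\ge2\|B\|_F^2/(p(p+2))$. By \eqref{eq:hyper} below and H\"older's inequality, the $L^1$ and $L^2$ norms of these polynomials are comparable. Thus some $v$ has $\sum_i|b_i^\top v|\ge c\sqrt p$, and some $v$ has $\sum_i|v^\top B_iv|\ge c(r-p)/p$. In each case, let $\xi_i$ be the sign of the $i$th term.
\end{proof}

The random points of Theorem~\ref{thm:main} are separated in this way with probability $1-Ce^{-cp}$. Consequently, \eqref{eq:main} cannot follow from any bound that depends only on the geometry of the set and holds for all $f$. For rule (R), the worst-case Hessian error exceeds that of Corollary~\ref{cor:quad} by a factor of order at least $p$.

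\section{Ameliorated Estimators}\label{sec:est}
We first compute the mean of the model, and then apply the result to basis sketching.

\subsection{The Expected Model}
Call a set $\cG$ of configurations $X$ \emph{admissible with constant $\Gamma$} if it has positive probability, is invariant under permutations and simultaneous orthogonal transformations of the $u_i$, and satisfies $\|M_X^{-1}\|\le\Gamma$ throughout. Conditioning on such a set costs no function evaluations.

\begin{proposition}\label{prop:mean}
Let $\cG$ be admissible with constant $\Gamma$, and let $y$ be uniform in the unit ball of $\Reals^p$. Then
$$\E[g\mid\cG]=\E\,\nabla f_S(\Delta y)\qquad\text{and}\qquad\|\E[A\mid\cG]\|\le4\Gamma N/p^2.$$
The second bound is unaffected by adding a constant to the data $F(X)$.
\end{proposition}
\begin{proof}
Let $u$ be uniform on the sphere. The divergence theorem and an integration by parts give
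$$\E[F(u)u]=\frac1p\E\nabla F(y),\qquad
\E[F(u)uu^\top]=\frac1p\E\Big[F(y)I+\frac{1-\|y\|^2}{2}\nabla^2F(y)\Big].$$
Since $\E(1-\|y\|^2)/2=1/(p+2)$ and $\|\nabla^2F\|\le1$ almost everywhere, the traceless part of the second matrix has norm at most $2/p^2$.

Let $b_i$ and $A_i$ be the gradient at $0$ and the traceless coefficient of the model of the $i$th unit data vector. Given $\cG$, each $u_i$ is uniform. By invariance, there are scalars $\alpha,\beta$ such that
$$\E[b_i\mid u_i,\cG]=\alpha u_i,\qquad\E[A_i\mid u_i,\cG]=\beta(u_iu_i^\top-I/p).$$
The expected gradient of the model of $F$ is therefore $N\alpha\,\E[F(u)u]$. Reproduction of linear functions forces $N\alpha=p$, which proves the first claim.

Similarly, $\E[A\mid\cG]=N\beta\,\E[F(u)(uu^\top-I/p)]$, which vanishes for constant $F$. Because $\|A_i\|_F\le\Gamma$, we may take $|\beta|\le2\Gamma$. The second claim follows.
\end{proof}

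\subsection{Bias and Probabilistic Accuracy}
We recall the estimator of \cite{M}. Fix an orthonormal basis $q_1,\dots,q_n$, probabilities $\pi_i\ge\pi_{\min}>0$ and a vector $\bar g$. Include each $i$ in a set $J$ independently with probability $\pi_i$. Let $S$ have rows $q_i^\top$ for $i\in J$, let $D=\diag(1/\pi_i:i\in J)$, and put
$$\tilde g=\bar g+S^\top D(g-S\bar g).$$

\begin{theorem}\label{thm:bias}
Let Assumption~\ref{ass} hold. Given a nonempty $J$, compute $g$ by any of the three rules from uniform directions conditioned on an admissible set. Then
$$\|\E\tilde g-\nabla f(x)\|\le\kappa\Delta,\qquad\text{where }\kappa=\min\{\sqrt n,\pi_{\min}^{-1/2}\}L_g.$$
Consequently, with $V=\E\|\tilde g-\E\tilde g\|^2$, we have $\|\tilde g-\nabla f(x)\|\le t\sqrt V+\kappa\Delta$ with probability at least $1-t^{-2}$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:mean}, the vector $e=\E[g\mid J]-S\nabla f(x)$ has norm at most $L_g\Delta$. Index it by $J$ and extend it by zero. Since $\E[S^\top DS]=I$, the component of the bias along $q_i$ is $\E[e_i]/\pi_i$. By the Cauchy--Schwarz inequality, its square is at most $\E[e_i^2]/\pi_i$. Each of these terms is at most $L_g^2\Delta^2$, and their sum is at most $L_g^2\Delta^2/\pi_{\min}$. Chebyshev's inequality gives the last claim.
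\end{proof}

With $\pi_i=p/n$, the bias constant is $\sqrt{n/p}\,L_g$. The one in \cite[Theorems 2 and 7]{M} has order $\Lambda\sqrt{np}\,(L_g+L_{mg})$. Note that our $V$ includes the randomness of the directions, so it is not given by the formula in \cite[Theorem 3]{M}.

\section{Practical Considerations}\label{sec:practical}
\subsection{Reusing Evaluated Points}
A solver will usually add previously evaluated points to the sample. The factor $\Lambda\sqrt p$ of \eqref{eq:old} then returns, but with $p$ replaced by the number of added points.

\begin{proposition}
On the event of Theorem~\ref{thm:main}, add any $k$ points $\Delta z_1,\dots,\Delta z_k$ with $\|z_j\|\le1$. They may depend on $X$ and $f$. Suppose that the matrix in \eqref{eq:kkt}, with the rows $\phi(z_j)$ appended to $\Phi$, has an inverse of norm at most $\Lambda$. Then the new model satisfies \eqref{eq:main} with $C$ replaced by $C'(1+\Lambda\sqrt k)$, where $C'$ depends only on $\varepsilon$.
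\end{proposition}
\begin{proof}
Pad the old $\lambda$ with zeros. The old solution satisfies the enlarged system except in the $k$ new rows, where full linearity bounds each residual by $(2C+1)\mu$. Hence $\theta$ changes by at most $(2C+1)\mu\Lambda\sqrt k$. Now use \eqref{eq:back}.
\end{proof}

\subsection{Least-Change Models and Several Residuals}
Suppose $H-\bar H$ replaces $H$ in the objective of (T) or (M), where $\bar H$ is chosen before the sample is drawn. Applying Theorem~\ref{thm:main} to $f_S(s)-\frac12s^\top\bar Hs$ gives bounds of the same form with $L_g+\|\bar H\|$ in place of $L_g$.

In nonlinear least squares, one set is used to model every residual. By a union bound, Theorem~\ref{thm:main} holds for up to $e^{cp/2}$ residuals simultaneously, with probability at least $1-Ce^{-cp/2}$.

\section{Conclusion}
Independent points on the boundary of the trust region give fully linear interpolation models with bounded Hessians, and fully quadratic regression models. The constants do not depend on the dimension, and no geometry improvement is required. We have not optimized these constants or tested the models numerically. The results exclude $N$ close to $p$ or to $p^2/2$. For rule (M), our bound is dimension-free once $N$ is of order $p^{3/2}$, and we do not claim that this threshold is sharp.

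\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Throughout, $C$ and $c$ denote positive constants that depend only on $\varepsilon$ and may change from line to line. We assume that $p$ is large in terms of $\varepsilon$, since otherwise the theorem holds trivially after enlarging $C$. Terms $o(1)$ tend to zero as $p\to\infty$, uniformly in $N$ and $F$.

Give configurations the distance $\|X-X'\|=(\sum_i\|u_i-u_i'\|^2)^{1/2}$. We use three standard facts. First, every $1$-Lipschitz function $h$ on a product of unit spheres of $\Reals^p$, $p\ge4$, satisfies \cite{Ledoux}
\begin{equation}\label{eq:conc}
\Prob(h-\E h\ge t)\le e^{-pt^2/4}.
\end{equation}
Applied to $\pm\dist(\cdot,\mathcal A)$, this shows that any two events satisfy
\begin{equation}\label{eq:sets}
\min\{\Prob(\mathcal A),\Prob(\mathcal A')\}\le\exp\big(-p\,\dist(\mathcal A,\mathcal A')^2/16\big).
\end{equation}
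Second, the Poincar\'e inequality on the sphere states that $\mathrm{Var}\,h(u)\le\E\|\nabla h(u)\|^2/(p-1)$ \cite{Ledoux}. Third, by hypercontractivity \cite{Beckner}, every polynomial $h$ of degree at most $4$ satisfies
\begin{equation}\label{eq:hyper}
(\E|h(u)|^r)^{1/r}\le C_r(\E h(u)^2)^{1/2}\qquad(r\ge2),
\end{equation}
where $C_r$ depends only on $r$.

\subsection{Conditioning}
Consider the list $\big(1,\ \sqrt p\,u,\ \sqrt{p(p+2)/2}\,(uu^\top-I/p)\big)$. Keep either its first two entries, its last entry, or all three. The resulting vector lies in a space of dimension $d=p+1$, $(p+2)(p-1)/2$ or $p(p+3)/2$, respectively. Divide it by $\sqrt d$ and call the result $\psi(u)$. In each case $\|\psi\|=1$, $\E\psi\psi^\top=I/d$, and $\psi$ is $C$-Lipschitz.

For symmetric $T$, the polynomial $\psi^\top T\psi$ has mean $\tr T/d$ and a gradient of norm at most $C\|T\psi\|$. Its variance is therefore at most $C\|T\|_F^2/(pd)$. By \eqref{eq:hyper} with $r=8$, for fixed $b,\eta>0$,
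\begin{equation}\label{eq:qf}
\|T\|_F\le b\sqrt d\quad\Longrightarrow\quad\Prob\big(|\psi^\top T\psi-\tr T/d|>\eta\big)=O(p^{-4}).
\end{equation}

\begin{lemma}\label{lem:sv}
Let $V$ have columns $\psi_i=\psi(u_i)$ for $i\le K$, where $K\le d/\varepsilon$. With probability at least $1-Ce^{-cp}$:
\begin{itemize}
\item[(a)] $\|V\|\le C$;
\item[(b)] if $K\le(1-\varepsilon)d$, then $V^\top V\succeq cI$;
\item[(c)] if $K\ge(1+\varepsilon)d$, then $VV^\top\succeq cI$.
\end{itemize}
\end{lemma}
\begin{proof}
The singular values of $V$ are $C$-Lipschitz functions of the configuration. By \eqref{eq:sets}, it suffices to prove each claim with probability at least $1/2$.

\emph{A growth estimate.} Fix $b\ge1/\varepsilon$. Consider matrices of order at most $d$ defined by $R_0=bI$ and $R_i=R_{i-1}+z_iz_i^\top$, where $z_i=T_i\psi_i$. Suppose $T_i$ is determined by $\psi_1,\dots,\psi_{i-1}$ and satisfies
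\begin{equation}\label{eq:T}
T_iT_i^\top\preceq bR_{i-1},\qquad\|T_i\|_F^2\le bd.
\end{equation}
We claim that, with probability at least $0.9-o(1)$, $\|R_K\|$ is bounded by a constant depending only on $b$.

Put $\kappa=e^{3b^2}$, $\ell_0=784b^2\kappa$ and $\ell_i=\ell_0(1+3b/d)^i\le\kappa\ell_0$. Define $\Psi_i=\tr(\ell_iI-R_i)^{-2}$, so that $\Psi_0\le4d/\ell_0^2$. Suppose $R_{i-1}\prec\ell_{i-1}I$ and $\Psi_{i-1}\le40d/\ell_0^2$. Let $G=(\ell_iI-R_{i-1})^{-1}$ and $q=z_i^\top Gz_i$. Then $\|G\|_F\le7\sqrt d/\ell_0$ and $\|T_i\|^2\le b\kappa\ell_0$. Hence $\|T_i^\top GT_i\|_F\le7b\kappa\sqrt d$, and the conditional mean of $q$ is at most
$$\|G\|_F\|T_i\|\|T_i\|_F/d\le7b\sqrt{\kappa/\ell_0}=1/4.$$
By \eqref{eq:qf}, $q\le1/2$ except with probability $O(p^{-4})$. When $q\le1/2$, we have $R_i\prec\ell_iI$. The Sherman--Morrison formula and the inequality $(z_i^\top G^2z_i)^2\le q\,z_i^\top G^3z_i$ then give
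$$\Psi_i=\tr G^2+\frac{2z_i^\top G^3z_i}{1-q}+\frac{(z_i^\top G^2z_i)^2}{(1-q)^2}\le\tr G^2+6z_i^\top G^3z_i.$$
The last term has conditional mean at most $6b\ell_{i-1}\tr G^3/d=2(\ell_i-\ell_{i-1})\tr G^3$. By convexity, this is at most $\Psi_{i-1}-\tr G^2$.

Now set $\Psi$ to zero from the first step at which $q>1/2$, and stop it once it exceeds $40d/\ell_0^2$. The result is a nonnegative supermartingale, so it exceeds that level with probability at most $1/10$. It is set to zero with probability $O(Kp^{-4})=o(1)$. Outside these events $\|R_K\|\le\kappa\ell_0$, as claimed.

\emph{Proof of (a).} Take $T_i=I$ and $b=1/\varepsilon$.

\emph{Proof of (b).} Apply \eqref{eq:qf} to the projection orthogonal to all columns but one. With probability $1-o(1)$, every column has squared distance at least $\varepsilon/2$ from the span of the others. Call this event $\mathcal E$.

Let $V_i$ consist of the first $i$ columns, and let $P_i=(V_i^\top V_i)^{-1}$. We pad vectors and matrices with zeros to order $K$. The diagonal entries of $P_i$ are reciprocals of squared distances, so $\tr P_i\le2d/\varepsilon$ on $\mathcal E$. Let $s_i$ be the squared distance of $\psi_i$ from the range of $V_{i-1}$, and let $y_i=P_{i-1}V_{i-1}^\top\psi_i$. On $\mathcal E$, block inversion gives
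$$P_i=P_{i-1}+\frac{(e_i-y_i)(e_i-y_i)^\top}{s_i},\qquad\text{and hence}\qquad P_i\preceq\frac4\varepsilon\Big(I+\sum_{j\le i}y_jy_j^\top\Big).$$
Take $b=8/\varepsilon^2$. Let $T_i=(4/\varepsilon)^{1/2}P_{i-1}V_{i-1}^\top$ if this matrix exists and satisfies \eqref{eq:T}, and let $T_i=0$ otherwise. For the first choice, $T_iT_i^\top=(4/\varepsilon)P_{i-1}$. Induction shows that on $\mathcal E$ the first choice is always made and $P_i\preceq R_i$. The growth estimate now bounds $\|P_K\|$.

\emph{Proof of (c).} Put $\beta=60/\varepsilon$, $\rho=\varepsilon/(48\beta)$, $K_1=\lceil(1+\varepsilon/2)d\rceil$ and $W_i=\sum_{j\le i}\psi_j\psi_j^\top$. Let $a=\tr(W_{K_1}+\rho I)^{-1}/d$ and $q_j=\psi_j^\top(W_{K_1}-\psi_j\psi_j^\top+\rho I)^{-1}\psi_j$. By \eqref{eq:qf}, with probability $1-o(1)$ we have $q_j\ge a-1$ for all $j\le K_1$. Since
$$\sum_{j\le K_1}\frac{q_j}{1+q_j}=\tr\big[W_{K_1}(W_{K_1}+\rho I)^{-1}\big]\le d,$$
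it follows that $a\le3/\varepsilon$.

For $i\ge K_1$, define
$$\ell_i=-\rho+\frac{i-K_1}{8\beta d},\qquad G_i=(W_i-\ell_iI)^{-1},\qquad\Psi_i=\tr(G_i+\rho G_i^2).$$
Then $\Psi_{K_1}\le2ad\le\beta d/10$. Suppose $G_{i-1}\succ0$ and $\Psi_{i-1}\le\beta d$. Since $\|G_{i-1}\|_F\le\sqrt{\beta d/\rho}$, the matrix $G=(W_{i-1}-\ell_iI)^{-1}$ satisfies $0\prec G\preceq2G_{i-1}$ for large $p$. Put $B=G^2+\rho G^3$ and $q=\psi_i^\top G\psi_i$. The Sherman--Morrison formula, the inequality $(\psi_i^\top G^2\psi_i)^2\le q\,\psi_i^\top G^3\psi_i$ and convexity give
$$\Psi_i\le\tr(G+\rho G^2)-\frac{\psi_i^\top B\psi_i}{1+q}\le\Psi_{i-1}+\frac{\tr B}{4\beta d}-\frac{\psi_i^\top B\psi_i}{1+q}.$$
The conditional mean of $q$ is at most $2\beta$. By \eqref{eq:qf}, $1+q\le3\beta$ except with probability $O(p^{-4})$. The last fraction therefore has conditional mean at least
$$\frac1{3\beta}\Big(\frac{\tr B}{d}-O(p^{-4})\|B\|\Big)\ge\frac{\tr B}{4\beta d}.$$
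Thus $\Psi$, stopped once it exceeds $\beta d$, is a nonnegative supermartingale. With probability at least $0.9$ it is never stopped. In that case $W_K\succ\ell_KI\succeq\rho I$, because $K-K_1\ge\varepsilon d/3$.
\end{proof}

For an index set $E$, let $M_{X\setminus E}$ be $M_X$ with the rows and columns of $\lambda_i$, $i\in E$, deleted.

\begin{lemma}\label{lem:G}
For a suitable $C$, the set $\cG$ of configurations with $\|\Phi\|\le C$ and $\|M_{X\setminus E}^{-1}\|\le C$ for all $|E|\le\sqrt p$ is admissible and has probability at least $1-Ce^{-cp}$.
\end{lemma}
\begin{proof}
Invariance is clear. There are $e^{o(p)}$ sets $E$, so it suffices to treat one of them. We apply Lemma~\ref{lem:sv}, with $\varepsilon/2$ in place of $\varepsilon$, to the remaining points. Write their Vandermonde matrix as $\Phi=[\Phi_1\ \Phi_2]$, where $\Phi_1$ acts on $(\theta_0,\theta_1)$ and $\Phi_2$ acts on $A$.

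The rows of $\Phi_1$ are $\sqrt{(p+1)/N}\,\psi(u_i)$ for the first choice of $\psi$. They contain at least $cN/p$ disjoint groups of size $\lceil(1+\varepsilon/2)(p+1)\rceil$, and they are covered by at most $CN/p$ such groups. Summing (a) and (c) over the groups gives $cI\preceq\Phi_1^\top\Phi_1\preceq CI$. The rows of $\Phi_2$ are $\sqrt{1-1/p}\,\psi(u_i)$ for the second choice. Hence $\|\Phi_2\|\le C$, and $\Phi_2\Phi_2^\top\succeq cI$ in cases (T) and (M).

In those two cases, suppose $M_{X\setminus E}(\lambda,\theta)=(b,h)$. Put $z=\|(\lambda,\theta)\|$ and $w=\|(b,h)\|$. We have
$$\|A\|_F^2\le\langle\theta,\Pi\theta\rangle=\langle\lambda,b\rangle-\langle\theta,h\rangle\le zw.$$
Moreover, $\|\Phi_2^\top\lambda\|\le\|A\|_F+w$ and $\Phi_1(\theta_0,\theta_1)=b-\Phi_2A$. Thus $z\le C(\|A\|_F+w)\le C(\sqrt{zw}+w)$, and so $z\le Cw$.

In case (R), $N$ is of order $p^2$. So $\phi$ equals the third choice of $\psi$, with its blocks rescaled by factors in $[c,C]$. By (c), $\Phi^\top\Phi\succeq cI$. The formulas $\theta=(\Phi^\top\Phi)^{-1}(\Phi^\top b-h)$ and $\lambda=b-\Phi\theta$ finish the proof.
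\end{proof}

\subsection{Centered Data}
Write $F=\bar F+F_0$, where $\bar F$ is the mean of $F$ on the sphere. By linearity, we may treat the two parts of the data separately. In this subsection, $(\lambda,\theta)$ solves \eqref{eq:kkt} with data $F_0(X)$.

The function $\|F_0(X)\|$ is $1$-Lipschitz, and its second moment is at most $N/(p-1)$. By \eqref{eq:conc}, the event $\cG_1=\cG\cap\{\|F_0(X)\|\le3\sqrt{N/p}\}$ has probability at least $1-Ce^{-cp}$. On it,
\begin{equation}\label{eq:l2}
\|(\lambda,\theta)\|\le C\sqrt{N/p}.
\end{equation}
This controls the terms involving $\theta_0$ and $\theta_1$ in \eqref{eq:back}. It remains to bound $\|A\|$. We begin by showing that no single point has much influence.

\begin{lemma}\label{lem:reg}
There is an event $\cR\subset\cG_1$ of probability at least $0.9$ on which
$$\sum_i\lambda_i^4\le C,\qquad\max_i|\lambda_i|\le Cp^{-1/4},\qquad\max_i\|Au_i\|\le C+p^{-1/4}\|A\|.$$
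\end{lemma}
\begin{proof}
Let $(\lambda^{(i)},\theta^{(i)})$ solve the system with point $i$ deleted, and set $\lambda_i^{(i)}=0$. Put $\rho_i=F_0(u_i)-\langle\phi(u_i),\theta^{(i)}\rangle$. Then $M_X(\lambda-\lambda^{(i)},\theta-\theta^{(i)})=(\rho_ie_i,0)$. Hence, on $\cG$,
\begin{equation}\label{eq:loo}
|\lambda_i|+\|A-A^{(i)}\|_F\le C|\rho_i|.
\end{equation}
The event that $\theta^{(i)}$ is uniquely defined and $\|\theta^{(i)}\|\le C\sqrt{N/p}$ contains $\cG_1$ and does not involve $u_i$. Condition on the other points, within this event. Since $N\le p^2/\varepsilon$,
$$\E_{u_i}\langle\phi(u_i),\theta^{(i)}\rangle^2\le C\|\theta^{(i)}\|^2/N\le C/p.$$
Use \eqref{eq:hyper} for this polynomial and \eqref{eq:conc} for $F_0$. For $r=4$ and $r=10$, we obtain $\E[|\rho_i|^r;\cG_1]\le Cp^{-r/2}$. By Markov's inequality, $\sum_i\rho_i^4\le C$ and $\max_i|\rho_i|\le p^{-1/4}$ hold on $\cG_1$ outside a set of probability $0.05+o(1)$.

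Under the same conditioning, $u\mapsto\|A^{(i)}u\|$ is $\|A^{(i)}\|$-Lipschitz and has mean at most $\|A^{(i)}\|_F/\sqrt p\le C$. So, outside a further set of probability $Ne^{-\sqrt p/4}$, we have $\|A^{(i)}u_i\|\le C+p^{-1/4}\|A^{(i)}\|$ for all $i$. Combine these bounds with \eqref{eq:loo}.
\end{proof}

Next we compare two configurations. Primed quantities belong to $X'$.

\begin{lemma}\label{lem:stab}
Let $X\in\cG$, $X'\in\cR$, $w_i=u_i-u_i'$ and $r=\|X-X'\|$. Suppose that $|E|\le\sqrt p$, that $\eta\ge p^{-1/4}$, and that $\|w_i\|\le\eta$ for all $i\notin E$. Then, with $C$ independent of $\eta$,
$$\|A-A'\|_F\le C\Big[(1+\eta\|A'\|)r+r^2+\sum_{i\in E}(|\lambda_i|+|\lambda_i'|)\Big].$$
\end{lemma}
\begin{proof}
Apply $M_{X\setminus E}$ to the vector $((\lambda_i-\lambda_i')_{i\notin E},\,\theta-\theta')$. Since $X\in\cG$, it suffices to bound the norm of the result.

By \eqref{eq:kkt}, the first block has entries
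$$F_0(u_i)-F_0(u_i')-\sqrt{p/N}\,\langle\theta_1',w_i\rangle-2w_i^\top A'u_i'-w_i^\top A'w_i\qquad(i\notin E).$$
By \eqref{eq:l2} and Lemma~\ref{lem:reg}, each has absolute value at most $C(1+\eta\|A'\|)\|w_i\|$.

The second block equals
$$\sum_{i\in E}\big(\lambda_i'\phi(u_i')-\lambda_i\phi(u_i)\big)-\sum_{i\notin E}\lambda_i'\big(\phi(u_i)-\phi(u_i')\big).$$
The first sum is bounded using $\|\phi\|\le2$. In the second sum, the scalar component vanishes, and the vector component has norm at most $\sqrt{p/N}\,\|\lambda'\|r\le Cr$. The matrix component is
$$\sum_{i\notin E}\lambda_i'\big(u_i'w_i^\top+w_iu_i'^\top+w_iw_i^\top\big).$$
Its Frobenius norm is at most $2\|Z\|^{1/2}r+\max_i|\lambda_i'|\,r^2$, where $Z=\sum_i\lambda_i'^2u_i'u_i'^\top$. Splitting $Z$ into a multiple of $I$ and a traceless part gives
$$\|Z\|\le\|\lambda'\|^2/p+\|\Phi'\|\Big(\sum_i\lambda_i'^4\Big)^{1/2}\le C.\qedhere$$
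\end{proof}

The bound in Lemma~\ref{lem:stab} involves $\|A'\|$, which is the quantity we wish to estimate. Placing the few large displacements in $E$ makes its coefficient small enough to be absorbed.

\begin{lemma}\label{lem:op}
With probability at least $1-Ce^{-cp}$, we have $X\in\cG$ and $\|A\|\le C$.
\end{lemma}
\begin{proof}
Let $t<\infty$ be a median of $\|A\|$ given $\cG$. The event $\cR_1=\cR\cap\{\|A\|\le t\}$ has probability at least $1/3$. Fix a constant $\eta>0$, to be chosen below.

Suppose $X,X'\in\cR_1$ and $\|X-X'\|\le7$. The set $E=\{i:\|w_i\|>\eta\}$ has at most $49/\eta^2$ elements. By Lemma~\ref{lem:reg}, its contribution in Lemma~\ref{lem:stab} is $o(1)$. Therefore, for large $p$,
\begin{equation}\label{eq:omega}
\|A-A'\|\le\omega:=C_1(1+\eta t),
\end{equation}
where $C_1$ does not depend on $\eta$.

Take a $1/4$-net of the unit sphere with at most $9^p$ elements. Every symmetric $B$ satisfies $\|B\|\le2\max_v|v^\top Bv|$, where $v$ ranges over the net. For each such $v$, let $a_v$ be a median of $v^\top Av$ given $\cR_1$. By \eqref{eq:omega}, the sets
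$$\cR_1\cap\{v^\top Av\le a_v\}\qquad\text{and}\qquad\cR_1\cap\{v^\top Av>a_v+\omega\}$$
are at distance at least $7$. The first has probability at least $1/6$, so by \eqref{eq:sets} the second has probability at most $e^{-3p}$. The same argument applies to the lower tail. Since $2\cdot9^pe^{-3p}=o(1)$, there is an event $\cR_2\subset\cR_1$ of probability at least $1/4$ on which $|v^\top Av-a_v|\le\omega$ for the whole net. Any two values of $A$ on $\cR_2$ thus differ by at most $4\omega$ in spectral norm. Fix one of them and call it $A_*$.

Let $D(X)=\dist(X,\cR_2)$. By \eqref{eq:conc}, $\E D^2\le C/p$. Apply Lemma~\ref{lem:stab} with $E=\emptyset$, $\eta=2$ and $X'\in\cR_2$, and take the infimum over $X'$. For every $X\in\cG$, this gives
\begin{equation}\label{eq:all}
\|A-A_*\|\le4\omega+C(1+t)(D+D^2).
\end{equation}
Hence $\E[\|A-A_*\|\mid\cG]\le\zeta:=4\omega+C(1+t)/\sqrt p$. Proposition~\ref{prop:mean} gives $\|\E[A\mid\cG]\|\le C$. It follows that $\|A_*\|\le C+\zeta$ and $\E[\|A\|\mid\cG]\le C+2\zeta$. A median of a nonnegative variable is at most twice its mean, so
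$$t\le C+16C_1(1+\eta t)+C(1+t)/\sqrt p.$$
Choosing $\eta=1/(64C_1)$ in \eqref{eq:omega} yields $t\le C$ for large $p$.

Finally, \eqref{eq:all} gives $\|A\|\le C$ on $\cG\cap\{D\le1\}$, and $\Prob(D>1)\le e^{-p/16}$ by \eqref{eq:sets}.
\end{proof}

\subsection{Constant Data}
Since $|\bar F|\le1/2$, it remains to consider the data $(1,\dots,1)$. Rules (T) and (R) return the model $\|y\|^2$, which has gradient $0$ at the origin and Hessian $2I$.

For rule (M), we construct an approximate solution of \eqref{eq:kkt}. Let $U$ have rows $u_i^\top$, and put $\gamma=p/(N+p-1)$ and $B=\gamma U^\top U$. Take $\lambda_i=\gamma$ for all $i$, and take the model $y^\top By$. That is, let
$$\theta=\Big(\frac{\gamma N^{3/2}}p,\ 0,\ B-\frac{\gamma N}{p}I\Big).$$
On $\cG$ we have $\|U\|^2\le CN/p$, and so $\|B\|\le C$. The only nonzero residuals in \eqref{eq:kkt} are
$$b_i=u_i^\top Bu_i-1=\gamma\sum_{j\ne i}\big(\langle u_i,u_j\rangle^2-1/p\big)\qquad\text{and}\qquad h=\gamma\sqrt{p/N}\sum_iu_i.$$

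The function $\|h\|$ is $\gamma\sqrt p$-Lipschitz and has mean at most $\gamma\sqrt p$. Hence $\|h\|\le2p^{3/2}/N$ with probability at least $1-e^{-p/4}$.

Given $u_i$, the terms of $b_i$ are independent and centered, so $\E\|b\|^2\le3\gamma^2N^2/p^2\le3$. Thus $\cG\cap\{\|b\|\le3\}$ has probability at least $1/2$. For $X,X'\in\cG$, the matrix $B-B'$ is traceless and $\|B-B'\|_F\le C\|X-X'\|$. Consequently,
$$\|b-b'\|\le2\|B'\|\|X-X'\|+\|\Phi\|\|B-B'\|_F\le C\|X-X'\|.$$
By \eqref{eq:sets}, $\|b\|\le C$ on $\cG$ outside a set of probability $e^{-p/16}$.

The exact coefficient vector therefore lies within $C(1+p^{3/2}/N)$ of the approximate one. Adding the centered part, which is bounded by \eqref{eq:l2} and Lemma~\ref{lem:op}, and using \eqref{eq:back}, we obtain \eqref{eq:main}. Finally, for $\|s\|\le\Delta$,
\begin{align*}
\|\nabla m(s)-\nabla f_S(s)\|&\le\|g-S\nabla f(x)\|+(\|H\|+L_g)\Delta,\\
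|m(s)-f_S(s)|&\le\|g-S\nabla f(x)\|\Delta+\tfrac12(\|H\|+L_g)\Delta^2.
\end{align*}
These inequalities give the stated values of $\kappa_{eg}$ and $\kappa_{ef}$.\qed

\end{document}
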